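## Research Article

Claude

*Autonomous unpublished manuscript*

# Which Kernels Tolerate Function-Value Errors in the Bregman Proximal Gradient Algorithm?

A step of the Bregman Proximal Gradient (BPG) algorithm is often computed only up to an error $\varepsilon_n$ in the value of its subproblem. We determine the Legendre kernels for which the algorithm survives such errors. Some sequence of positive tolerances guarantees convergence to the optimal value if and only if the domain of the kernel is open. All summable sequences do so if and only if the domain is the whole space. In particular, no positive tolerances are safe for the Shannon entropy. For the Burg entropy and the log-determinant, we find a necessary and sufficient condition on the tolerances and the sharp worst-case rate: with step $\lambda$, the choice $\varepsilon_n=c/n^2$ is safe exactly when $2\lambda c\le1$. We also prove that no deterministic method has a kernel-independent rate at any positive error level. For self-concordant kernels, an averaged variant restores the expected estimates.

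## 1. Introduction

Let $S\subset\mathbb R^d$ be open and convex. We study the problem

$$\Psi^*:=\inf\{\Psi(x):=f(x)+g(x):x\in\bar S\},\tag{1}$$

where $f$ and $g$ are convex and $g$ is differentiable on $S$. A convex kernel $h$, differentiable on $S$, defines the Bregman distance

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .\tag{2}$$

The BPG or NoLips algorithm [1, 2] takes as its $n$th iterate the minimizer of

$$M_n(u)=f(u)+g(x^{n-1})+\langle\nabla g(x^{n-1}),u-x^{n-1}\rangle+\frac1{\lambda_n}D_h(u,x^{n-1}).\tag{3}$$

When $Lh-g$ is convex, it has an $O(1/N)$ estimate that holds for every kernel.

For many regularizers and constraints, (3) must be minimized by an inner solver. A duality gap or a complexity bound for that solver then certifies that

$$x^n\in S,\qquad M_n(x^n)\le\min M_n+\varepsilon_n .\tag{4}$$

For $h=\frac12\|\cdot\|^2$ and a constant step, scheme (4) converges when $\sum\sqrt{\varepsilon_n}<\infty$ [3, 4]. Kabbadj [5] proposes (4) for Bregman kernels, and proves convergence under $\sum\lambda_n\varepsilon_n<\infty$ for the sequences that satisfy a stronger subgradient inclusion. The present article determines when (4) itself is enough.

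We use the following notation:

1. $\operatorname{dom}F$ is the effective domain of a convex function $F$.
2. $\partial F$ and $\partial_\varepsilon F$ are its subdifferential and its $\varepsilon$-subdifferential.
3. $\operatorname{bd}S$ is the boundary of $S$, and $t_+=\max\{t,0\}$.

## 2. Preliminary

*Definition 1* (see [6]). A proper, lower semicontinuous (l.s.c.), convex function $h$ is a *Legendre kernel* on $S=\operatorname{int}\operatorname{dom}h\ne\emptyset$ if it is differentiable and strictly convex on $S$, and $\|\nabla h(x)\|\to\infty$ whenever $x\in S$ tends to a point of $\operatorname{bd}S$.

Throughout, $h$ is a Legendre kernel and the data satisfy the following conditions.

*Assumption 1*

- (i) $f$ and $g$ are proper, l.s.c. and convex, $g$ is differentiable on $S$, and $S\cap\operatorname{dom}f\neq\emptyset$.
- (ii) $Lh-g$ is convex on $S$ for some $L\ge0$, and the steps $\lambda_n>0$ satisfy $\lambda_nL<1$.
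- (iii) $\Psi^*>-\infty$.

By convexity, $\Psi^*$ is also the infimum of $\Psi$ over $S\cap\operatorname{dom}f$. The problem is *level-bounded* if all the sets $\{x\in\bar S:\Psi(x)\le r\}$ are bounded.

*Definition 2.* A *run* is a sequence that starts at some $x^0\in S$ and satisfies (4). A schedule $(\lambda_n,\varepsilon_n)$ is *safe* for $h$ if $\liminf\Psi(x^n)=\Psi^*$ for every run of every level-bounded problem.

We recall the closest result. Let $h$ be a Bregman function, finite on $\bar S$, let $\lambda_n=\lambda$, and put $\varphi=h-\lambda g$. Under the hypotheses of [5, Propositions 5 and 7], the inclusion

$$\lambda^{-1}\big(\nabla\varphi(x^{n-1})-\nabla\varphi(x^n)\big)\in\partial_{\varepsilon_n}\Psi(x^n)\tag{5}$$

implies both (4) and

$$\min_{1\le n\le N}\Psi(x^n)-\Psi(u)\le\frac{D_h(u,x^0)+\lambda\sum_n\varepsilon_n}{\lambda N}.\tag{6}$$

Other inexact Bregman methods also test a first-order condition. They use $\varepsilon$-subgradients [7], residuals [8], hybrid steps [9], approximate variational inequalities [10], or pairs of points [11]. Errors in function values have been treated for the Euclidean kernel [3, 4, 12] and for proximal Newton path following [13]. To our knowledge, the kernels for which (4) converges have not been identified.

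This article contributes three results.

1. *A classification of all Legendre kernels* (Theorem 1). The answer depends only on $\operatorname{dom}h$. It was known that exact methods can stay near nonstationary boundary points for any finite time [14]. We show that arbitrarily small errors can make this permanent, unless the domain is open.
2. *A lower bound for all deterministic methods* (Theorem 2). With exact steps, the optimal rate is of order $1/N$ [15]; see [16] for the entropy kernel. With any positive error, the worst case does not decrease with $N$.
3. *A sharp theory for self-concordant kernels* (Theorems 3 and 4). We identify the safe schedules for the standard logarithmic barriers and give a variant that satisfies an estimate of type (6).

Several tools are borrowed. The time reversal in Proposition 2 is modelled on the treatment of gradient systems in [17]. The resisting oracle in Theorem 2 goes back to [18]. Section 4 uses the Hessian metric of [19, 20] and the dual averaging scheme of [2].

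## 3. Main Results

We begin with two standard lemmas.

**Lemma 1.**

- (i) *For $a,u\in S$, there is $C$ such that $\|\nabla h(x)\|+D_h(u,x)\le C(1+D_h(a,x))$ for all $x\in S$.*
- (ii) *The sets $\{x\in S:\|x\|+\|\nabla h(x)\|\le r\}$ are compact.*
- (iii) *If $K\subset S$ is compact, so is $\{(y,p)\in\mathbb R^d\times K:D_h(y,p)\le r\}$.*

*Proof.* (i) For $b\in S$,

$$0\le D_h(b,x)=D_h(a,x)+h(b)-h(a)-\langle\nabla h(x),b-a\rangle .$$

Letting $b$ range over a small closed ball around $a$ bounds $\|\nabla h(x)\|$. Then take $b=u$.

(ii) The gradient is continuous on $S$, and Definition 1 excludes limit points in $\operatorname{bd}S$.

(iii) The set is closed because $h$ is l.s.c. For small $s>0$, the minimum $c$ of $D_h(p+sv,p)$ over $p\in K$ and $\|v\|=1$ is positive. Convexity gives $D_h(y,p)\ge c\|y-p\|/s$ when $\|y-p\|\ge s$, so the set is bounded. □

**Lemma 2.** *The function $M_n$ has a unique minimizer $p^n$, and $p^n\in S$. Put $m_n=M_n(p^n)$. For every run and every $u\in S\cap\operatorname{dom}f$,*

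$$\Psi(p^n)\le m_n\le\Psi(x^{n-1}),\qquad\Psi(x^n)\le m_n+\varepsilon_n,\tag{7}$$

$$D_h(x^n,p^n)\le\lambda_n\varepsilon_n,\tag{8}$$

$$\lambda_n\big(m_n-\Psi(u)\big)\le D_h(u,x^{n-1})-D_h(u,p^n).\tag{9}$$

*Proof.* Assumption 1 gives, on $S$,

$$\Psi+(\lambda_n^{-1}-L)D_h(\cdot,x^{n-1})\le M_n\le\Psi+\lambda_n^{-1}D_h(\cdot,x^{n-1}).\tag{10}$$

As in [5, Theorem 2], the left inequality shows that the level sets of $M_n$ meet $S$ in bounded sets. Every point of $\operatorname{dom}M_n$ can be approached from $S$ along a segment on which $M_n$ is continuous. Thus $M_n$ is level-bounded and has a minimizer $p^n$.

The sum rule gives $\partial h(p^n)\ne\emptyset$, so $p^n\in S$ [6, Theorems 23.8 and 26.1]. Since $M_n$ is $h/\lambda_n$ plus a convex function, optimality gives

$$M_n(u)\ge m_n+\lambda_n^{-1}D_h(u,p^n).$$

Together with (4) and (10), this proves all the assertions. □

If $\sum\varepsilon_n<\infty$, then (7) shows that $\Psi(x^n)$ and $m_n$ converge to a common limit. The lower limit in Definition 2 is then a limit.

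**Proposition 1.** *Suppose that $\operatorname{dom}h\ne S$, and let $\lambda_n>0$ and $\varepsilon_n>0$ be arbitrary. Take $g=0$. There are a strongly convex quadratic $f$, with minimizer in $S$, and a run that converges to a nonoptimal point.*

*If moreover $\operatorname{dom}h=\bar S$ and $d\ge2$, the starting point $x^0\in S$ can be prescribed in advance.*

*Proof.* Take $\bar x\in\operatorname{dom}h\setminus S$ and $a\in S$. Put $x(t)=\bar x+t(a-\bar x)$ and $\theta(t)=h(x(t))$. The function $\theta$ is convex and continuous on $[0,1]$. Hence, as $t\downarrow0$,

$$0\le D_h(\bar x,x(t))\le\theta(0)-\theta(t)+t\theta'(1)\longrightarrow0.$$

Choose $t_k\downarrow0$ such that, with $z_k=x(t_k)$, the vectors $-\nabla h(z_k)/\|\nabla h(z_k)\|$ converge to a unit vector $\nu$. Recall that $\|\nabla h(z_k)\|\to\infty$. Dividing $D_h(u,z_k)\ge0$ by this norm gives $\langle\nu,u-\bar x\rangle\ge0$ for $u\in S$. Since $S$ is open, $\langle\nu,a-\bar x\rangle>0$.

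Let $P$ be the orthogonal projector onto $(a-\bar x)^\perp$. For $c,C>0$, define

$$f(u)=c\langle\nu,u-a\rangle^2+C\|P(u-a)\|^2.$$

This quadratic is strongly convex and $f(\bar x)>f(a)=0$. Moreover,

$$\langle\nu,u-\bar x\rangle\le0\ \Longrightarrow\ f(u)\ge f(\bar x).\tag{11}$$

For $z\in S$, let

$$\Delta_\lambda(z)=f(\bar x)+\lambda^{-1}D_h(\bar x,z)-\min_u\{f(u)+\lambda^{-1}D_h(u,z)\}\ge0 .$$

We claim that $\Delta_\lambda(z_k)\to0$ for each $\lambda>0$. Let $p_k$ attain the minimum for $z=z_k$. From $f(p_k)+\lambda^{-1}D_h(p_k,z_k)\le f(z_k)$, both $p_k$ and $D_h(p_k,z_k)$ are bounded. Consequently

$$\langle-\nabla h(z_k),p_k-z_k\rangle=D_h(p_k,z_k)-h(p_k)+h(z_k)$$

is bounded above. Every cluster point $p$ of $(p_k)$ therefore satisfies $\langle\nu,p-\bar x\rangle\le0$. By (11), $\liminf f(p_k)\ge f(\bar x)$, which proves the claim.

Suppose now that $\Delta_{\lambda_n}(x^{n-1})<\varepsilon_n$. Since $M_n(z_k)\to M_n(\bar x)$, every $z_k$ with $k$ large satisfies (4). Choose $x^n$ among these points, with $k\ge n$ and $\Delta_{\lambda_{n+1}}(x^n)<\varepsilon_{n+1}$. Starting from a suitable $z_k$, we obtain a run that converges to $\bar x$.

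For the second assertion, it suffices to arrange $\Delta_{\lambda_1}(x^0)<\varepsilon_1$. Let $\bar x$ be a point of $\operatorname{bd}S$ nearest to $x^0$. The open ball $B$ with centre $x^0$ and radius $\|\bar x-x^0\|$ lies in $S$. The set

$$K=\{u:D_h(u,x^0)\le D_h(\bar x,x^0)-\lambda_1\varepsilon_1/2\}$$

is compact and convex, and does not contain $\bar x$. Some hyperplane through $\bar x$ therefore misses $K$. Since $d\ge2$, some line through $\bar x$ misses $K$. After a small rotation about $\bar x$, this line still misses $K$ and also meets $B$.

Take $a\in B$ on this line. Choose $c$ so that $f(\bar x)<\varepsilon_1/2$, and $C$ so that $\lambda_1f\ge D_h(\bar x,x^0)$ on $K$. Then $m_1\ge\lambda_1^{-1}D_h(\bar x,x^0)-\varepsilon_1/2$, so $\Delta_{\lambda_1}(x^0)<\varepsilon_1$. □

The next result applies to every kernel with a boundary. It shows that summable errors can make the algorithm run backwards forever.

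**Proposition 2.** *Suppose that $S\ne\mathbb R^d$, $\lambda_n=\lambda$ and $g=0$. Let $f:\mathbb R^d\to\mathbb R$ be any coercive convex function whose minimizers lie in $S$. There is a run with $\sum\varepsilon_n<\infty$ and $\lim f(x^n)>\min f$.*

*Proof.* Let $T$ be the exact step. For $x,p\in S$,

$$p=Tx\iff\nabla h(x)-\nabla h(p)\in\lambda\,\partial f(p).\tag{12}$$

Choose $\beta>\min f$ such that the compact set $K=\{f\le\beta\}$ lies in $S$. Let $z_k\in S$ converge to a boundary point, and put $\beta'=\sup_kf(z_k)$. Let $C$ bound the subgradients of $f$ on $\{f\le\beta'\}$.

By (7) and (9), the values $f(T^jz_k)$ decrease to $\min f$ as $j\to\infty$. Let $N_k$ be the first $j$ with $T^jz_k\in K$. By (12),

$$\|\nabla h(T^{N_k-n}z_k)\|\le\max_K\|\nabla h\|+n\lambda C\qquad(0\le n\le N_k).$$

Taking $n=N_k$ shows that $N_k\to\infty$. By Lemma 1(ii) and a diagonal extraction, we may assume that $T^{N_k-n}z_k\to x^n\in S$ for each $n$. Passing to the limit in (12), we obtain

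$$Tx^n=x^{n-1},\qquad\beta\le f(x^n)\le\beta'\qquad(n\ge1).$$

The subgradient inequality now gives

$$\lambda\big(f(x^n)-f(x^{n-1})\big)\ge\langle\nabla h(x^n)-\nabla h(x^{n-1}),x^n-x^{n-1}\rangle\ge D_h(x^n,x^{n-1}).$$

For $n\ge2$, we also have $m_n\ge f(Tx^{n-1})=f(x^{n-2})$. Thus

$$\varepsilon_n:=M_n(x^n)-m_n\le2f(x^n)-f(x^{n-1})-f(x^{n-2}).$$

The right side is summable, because $f(x^n)$ is nondecreasing and bounded. □

**Proposition 3.** *Suppose that $\operatorname{dom}h=S$. There are numbers $\omega_n>0$, depending only on $h$, with the following property. If $\sum\lambda_n=\infty$, $\sum\varepsilon_n<\infty$ and $\lambda_n\varepsilon_n\le\omega_n$, then $\Psi(x^n)\to\Psi^*$ for every run of every level-bounded problem.*

*If $D_h(a,\cdot)$ has bounded level sets for some $a\in S$, the problem need not be level-bounded.*

*Proof.* Fix $a\in S$ and put $V(x)=1+D_h(a,x)+\|x\|$. Under the additional hypothesis, use the point $a$ that it provides and omit the term $\|x\|$. In both cases, Lemma 1 shows that the level sets of $V$ are compact subsets of $S$. Since $\operatorname{dom}h=S$, the set

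$$Z_r=\{(y,p):p\in S,\ V(p)\le r,\ D_h(y,p)\le1\}$$

is a compact subset of $S\times S$. Hence

$$\Omega(r)=\max\Big\{r,\sup_{(y,p)\in Z_r}V(y)\Big\}$$

is finite and nondecreasing. Let $R_n$ be the result of applying the map $r\mapsto\Omega(nr)$ to the number $n$, $n$ times.

The difference $D_h(u,y)-D_h(u,p)$ is affine in $u$. Its coefficients are continuous in $(y,p)$ and vanish when $y=p$. On $Z_{R_n}$, the function $D_h$ is continuous and vanishes only when $y=p$. By compactness, there is $\omega_n\in(0,1]$ such that

$$V(p)\le R_n,\quad D_h(y,p)\le\omega_n\quad\Longrightarrow\quad D_h(u,y)\le D_h(u,p)+2^{-n}\tag{13}$$

for all $u\in S$ with $\|u\|\le n$.

Suppose that a run has $\lim\Psi(x^n)>\Psi^*$. There are $u\in S\cap\operatorname{dom}f$, $c>0$ and $k\ge1$ such that $m_n\ge\Psi(u)+c$ for $n>k$. By (9),

$$D_h(u,p^n)\le D_h(u,x^{n-1})-c\lambda_n\qquad(n>k).\tag{14}$$

In the level-bounded case, $(p^n)$ is bounded by (7). In either case, (14) and two applications of Lemma 1(i) give a constant $C$ with $V(p^n)\le CV(x^{n-1})$ for $n>k$. By (8), we also have $V(x^n)\le\Omega(V(p^n))$.

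Iterating these two inequalities yields $V(p^n)\le R_n$ whenever $n\ge\max\{k+1,C,V(x^k)\}$. For large $n$, (13) and (14) then give

$$D_h(u,x^n)\le D_h(u,x^{n-1})-c\lambda_n+2^{-n}.$$

This contradicts $\sum\lambda_n=\infty$. □

**Theorem 1** (classification of kernels). *Let $h$ be any Legendre kernel, and fix a constant step $\lambda>0$.*

- (i) *Some sequence of positive tolerances is safe if and only if $\operatorname{dom}h$ is open.*
- (ii) *Every summable sequence of tolerances is safe if and only if $\operatorname{dom}h=\mathbb R^d$.*

*Proof.* Part (i) follows from Propositions 1 and 3. Necessity in (ii) follows from Proposition 2, with $f=\|\cdot-a\|^2$ and $a\in S$.

For sufficiency, let $S=\mathbb R^d$ and $\sum\varepsilon_n<\infty$. By (7), the sequences $(x^n)$ and $(p^n)$ are bounded. By (8) and strict convexity, $x^n-p^n\to0$. Hence $D_h(u,x^n)-D_h(u,p^n)\to0$ for each $u$. If $\lim\Psi(x^n)>\Psi^*$, then (14) gives $D_h(u,x^n)\le D_h(u,x^{n-1})-c\lambda+o(1)$, which is impossible. □

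*Remark 1.* The kernels of [5] are finite on $\bar S$. Unless $S=\mathbb R^d$, they admit no safe positive tolerances. This includes the Shannon, Fermi–Dirac and Hellinger kernels. The results of [5] concern (5) and are not contradicted, but (5) cannot be replaced by (4) in them.

We next ask whether a different algorithm could have a rate valid for all kernels. Take $f=0$, $S=\mathbb R^d$ and $L=1$. As in [15], the kernel is part of the problem. A *query* is a vector $q\in\mathbb R^d$. Its answer consists of the exact quantities $g(q)$, $\nabla g(q)$, $h(q)$, $\nabla h(q)$, and a point $y$ such that

$$h(y)-\langle q,y\rangle\le h(y_q)-\langle q,y_q\rangle+\varepsilon,\qquad\|y-y_q\|\le\varepsilon,\tag{15}$$

where $y_q$ minimizes $h-\langle q,\cdot\rangle$. A deterministic method chooses each query, and finally its output $\hat x$, as an arbitrary function of the previous answers.

A BPG step uses two queries. If $\varepsilon=0$, then $k$ unit steps from the origin have error at most $D_h(x^*,0)/k$, where $x^*$ minimizes $g$ [2]. If $\varepsilon>0$, one unit step has error at most $D_h(x^*,0)+\varepsilon$, by (10). Further queries essentially cannot improve this bound.

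**Theorem 2** (no kernel-independent rate). *Let $N\ge1$, $d\ge2N+2$, $\varepsilon>0$ and $0<\eta<1$. Consider any deterministic method that makes $N$ queries. There are convex $C^\infty$ functions $g$ and $h$, with $h-g$ strongly convex, a minimizer $x^*$ of $g$, and answers satisfying (15), such that*

$$D_h(x^*,0)\le1+\eta\qquad\text{and}\qquad g(\hat x)-g(x^*)\ge1-\eta .$$

*Proof.* Put $r=N+1$ and $\mu=\eta/r$. Choose $\delta>0$ so that

$$\gamma:=(3r+2)\delta\le\min\{\eta/2,\ \varepsilon,\ \mu\varepsilon^2/2\}.$$

On $\mathbb R^r$, define

$$G_0(z)=\max_{1\le i\le r}(1-z_i-3i\delta)_+,\qquad B_0(z)=(z_r-2\delta)_+ .$$

Let $G$ and $B$ be their convolutions with an even $C^\infty$ probability density supported in $[-\delta,\delta]^r$. Set $H=G+B+\frac\mu2\|\cdot\|^2$. Let $P_k$ set all coordinates after the $k$th to zero. For $0\le k<r$, we have two properties.

(a) *If $z=P_kz$, then $\nabla G(z)=P_{k+1}\nabla G(z)$, $\nabla B(z)=0$ and $G(z)\ge1-\gamma$.*

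Indeed, on a neighbourhood of $z+[-\delta,\delta]^r$, the affine function of index $k+1$ in $G_0$ exceeds all later ones, and $B_0$ vanishes. Jensen's inequality gives $G(z)\ge G_0(z)\ge1-3r\delta$.

(b) *For every $z$, $H(P_kz)\le H(z)+\gamma$.*

To see this, put $F(z)=\max_i(1-z_i)_++(z_r)_+$. Then $F-\gamma\le G+B\le F$. Also $F(z)\ge1-z_r+(z_r)_+\ge1$. Therefore

$$F(P_kz)=\max\{1,\,1-z_1,\dots,1-z_k\}\le F(z),$$

and (b) follows because $\|P_kz\|\le\|z\|$.

For a matrix $U$ with orthonormal columns $v_1,\dots,v_r\in\mathbb R^d$, define

$$g(x)=G(U^Tx),\qquad h(x)=H(U^Tx)+\tfrac\mu2\|x-UU^Tx\|^2 .$$

Then $h-g=B(U^T\cdot)+\frac\mu2\|\cdot\|^2$ is strongly convex. We choose the columns during the computation. Write $q^1,\dots,q^N$ for the queries and $q^r=\hat x$. When $q^k$ is announced, choose a unit vector $v_k$ orthogonal to $q^1,\dots,q^k$ and to $v_1,\dots,v_{k-1}$. This is possible because $d\ge2r$.

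Whatever the later choices, $\zeta=U^Tq^k$ is then known and satisfies $\zeta=P_{k-1}\zeta$. By (a), the values and gradients at $q^k$ depend only on $q^k,v_1,\dots,v_k$. Let $z$ minimize $H-\langle\zeta,\cdot\rangle$. The exact point is $y_{q^k}=Uz+(q^k-U\zeta)/\mu$. We answer

$$y=UP_{k-1}z+(q^k-U\zeta)/\mu,$$

which involves only columns already chosen. By (b), its error in value is at most $\gamma\le\varepsilon$. By strong convexity, $\|y-y_{q^k}\|^2\le2\gamma/\mu\le\varepsilon^2$. All answers are thus valid for the final matrix $U$.

Let $\mathbf 1=(1,\dots,1)$. Since $G\ge0=G(\mathbf 1)$, the point $x^*=U\mathbf 1$ minimizes $g$. Since $\hat x\perp v_r$, property (a) gives $g(\hat x)\ge1-\eta$. Near the origin, $G(z)=1-z_1-3\delta$ and $B(z)=0$, while $B(\mathbf 1)=1-2\delta$. Hence

$$D_h(x^*,0)=3\delta+(1-2\delta)+\mu r/2\le1+\eta.\qquad\square$$

## 4. Analysis of the Algorithm for Self-Concordant Kernels

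By Theorem 2, a rate requires quantitative information about the kernel. We call $h$ *self-concordant* [19] if $\operatorname{dom}h=S$, $h$ is $C^3$ with positive definite Hessian, and

$$|\nabla^3h(x)[v,v,v]|\le2\|v\|_x^3,\qquad\text{where }\|v\|_x^2=\langle\nabla^2h(x)v,v\rangle .$$

The lower bounds use one more condition.

*Assumption 2.* There are $\bar x\in\operatorname{bd}S$ and $a\in S$ such that $t\mapsto h(\bar x+t(a-\bar x))+\log t$ has a bounded second derivative on $(0,1]$.

Both conditions hold for the Burg entropy $-\sum_j\log x_j$ and for $-\log\det$. They also hold for the logarithmic barrier of a polytope described without redundant inequalities.

Let $\chi(\ell)=\ell-1+e^{-\ell}$. This is an increasing convex bijection of $[0,\infty)$. Define

$$\ell_n=\chi^{-1}(\lambda_n\varepsilon_n),\qquad\Lambda_n=\sum_{k=1}^n\ell_k,\qquad\tau_N=\sum_{n=1}^N\lambda_ne^{-\Lambda_{n-1}}.\tag{16}$$

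Without errors, $\tau_N$ is the sum of the steps. For $u,x\in S$, define $\rho_u(x)\ge1$ by

$$\rho_u(x)-1-\log\rho_u(x)=D_h(u,x).$$

The inequality $e^s-1-s\ge s^2/2$ for $s\ge0$ gives $\rho_u(x)\le1+D_h(u,x)+\sqrt{2D_h(u,x)}$.

**Lemma 3.** *Let $h$ be self-concordant and $u,y,p\in S$. If $D_h(y,p)\le\chi(\ell)$, then $\rho_u(y)\le e^\ell\rho_u(p)$.*

*Proof.* We may assume that $v=y-p\ne0$. Put $x(s)=p+sv$ and $\phi(s)=\|v\|_{x(s)}$. Self-concordance and Taylor's formula give

$$|(1/\phi)'|\le1,\qquad D_h(y,p)=\int_0^1(1-s)\phi(s)^2\,ds.\tag{17}$$

In particular, $\phi(s)\ge\phi(0)/(1+s\phi(0))$. Integration gives the classical bound $D_h(y,p)\ge\|v\|_p-\log(1+\|v\|_p)$. Applied to the pair $(u,x)$, it says that $\|u-x\|_x\le\rho_u(x)-1$.

Write $\rho(s)=\rho_u(x(s))$. Except at the one possible point where $x(s)=u$, we have

$$(\rho-1)(\log\rho)'=\frac d{ds}D_h(u,x(s))=\langle\nabla^2h(x(s))v,x(s)-u\rangle\le(\rho-1)\phi .$$

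Therefore $\rho_u(y)\le e^{J(0)}\rho_u(p)$, where $J(s)=\int_s^1\phi$.

It remains to show that $J(0)\le\ell$. If $(1-s)\phi(s)<1$, the inequality $1/\phi(s')\ge1/\phi(s)-(s'-s)$ for $s'\ge s$ gives $J(s)\le-\log\big(1-(1-s)\phi(s)\big)$. Hence, in all cases, $(1-s)\phi(s)\ge1-e^{-J(s)}$. By (17),

$$\chi(\ell)\ge D_h(y,p)\ge\int_0^1\big(1-e^{-J(s)}\big)\phi(s)\,ds=\chi(J(0)).\qquad\square$$

**Theorem 3** (sharp rate and convergence criterion). *Let $h$ be self-concordant.*

- (i) *For every problem, level-bounded or not, every run and every $u\in S\cap\operatorname{dom}f$,*

$$\min_{1\le n\le N}\big(\Psi(x^n)-\varepsilon_n\big)-\Psi(u)\le\frac{\rho_u(x^0)}{\tau_N}.\tag{18}$$

- (ii) *Under Assumption 2, there are points $x^0,x^*\in S$, depending only on $h$, with the following property. For every schedule and every $1\le N\le\infty$ with $\tau_N<\infty$, some level-bounded problem with minimizer $x^*$ has a run from $x^0$ such that*

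$$\Psi(x^n)-\Psi^*\ge\frac1{6\tau_N}\qquad\text{for all }n\le N.\tag{19}$$

- (iii) *Under Assumption 2, a schedule with $\varepsilon_n\to0$ is safe if and only if $\tau_\infty=\infty$.*

*Proof.* (i) By (7), we may assume that $m_n\ge\Psi(u)$ for all $n\le N$. The map $\rho\mapsto\rho-1-\log\rho$ is increasing on $[1,\infty)$, with slope at most one. Thus (9) gives

$$\rho_u(p^n)\le\rho_u(x^{n-1})-\lambda_n(m_n-\Psi(u)).$$

By (8) and Lemma 3, $e^{-\ell_n}\rho_u(x^n)\le\rho_u(p^n)$. Multiplying by $e^{-\Lambda_{n-1}}$ and summing, we obtain

$$\sum_{n=1}^N\lambda_ne^{-\Lambda_{n-1}}\big(m_n-\Psi(u)\big)\le\rho_u(x^0).\tag{20}$$

This implies (18).

(ii) Put $x(t)=\bar x+t(a-\bar x)$ and $\theta(t)=h(x(t))=-\log t+b(t)$. By moving $a$ towards $\bar x$, we may assume that $|b''|\le1/2$. The decreasing function $W(t)=t^{-1}e^{-t^2/4}$ then satisfies

$$-W'(t)\le\tfrac32t^{-2}\le3\theta''(t)\qquad(0<t\le1).\tag{21}$$

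Let $c=1/(3\tau_N)$ and $g=0$. Define $f(x(t))=c(1-t)$ for $0\le t\le1$, and $f=+\infty$ elsewhere. Take $x^*=a$ and $t_0=1/4$. We construct $x^n=x(t_n)$ so that

$$e^{-\Lambda_n}W(t_n)\ge3-3c\tau_n .\tag{22}$$

This holds for $n=0$. Suppose that it holds for $n-1$, where $n\le N$, and write $p^n=x(s)$. Optimality gives $s\ge t_{n-1}$ and $\theta'(s)-\theta'(t_{n-1})\le c\lambda_n$, with equality if $s<1$. By (21), $W(s)\ge W(t_{n-1})-3c\lambda_n$. Therefore

$$e^{-\Lambda_{n-1}}W(s)\ge3-3c\tau_n\ge2 .\tag{23}$$

In particular $s<1/2$, and so $M_n(x(t))-m_n=D_\theta(t,s)/\lambda_n$.

Choose $t=t_n\in(0,s]$ with $D_\theta(t,s)=\lambda_n\varepsilon_n$. Then (4) holds. With $r=\log(s/t)$, we have $D_{-\log}(t,s)=\chi(r)$ and $\chi'(r)=(s-t)/s$. By convexity of $\chi$,

$$\chi(\ell_n)\le\chi(r)+\tfrac14(s-t)^2=\chi(r)+\tfrac14s(s-t)\chi'(r)\le\chi\big(r+\tfrac14(s^2-t^2)\big).$$

Hence $\ell_n\le r+\frac14(s^2-t^2)=\log\big(W(t)/W(s)\big)$, and (23) gives (22). Since $t_n<1/2$, we get $\Psi(x^n)-\Psi^*\ge c/2$, which is (19).

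(iii) Necessity is (ii) with $N=\infty$. If $\tau_\infty=\infty$, the same is true for every tail of the schedule. Applying (18) to the tails of a run gives $\liminf\Psi(x^n)\le\Psi(u)$ for every $u\in S\cap\operatorname{dom}f$. □

**Corollary 1.** *Let $h$ be self-concordant and satisfy Assumption 2, and let $\lambda_n=\lambda$. Summable tolerances are safe if and only if*

$$\sum_{n\ge1}\exp\Big(-\sum_{k\le n}\sqrt{2\lambda\varepsilon_k}\Big)=\infty .$$

*In particular, $\varepsilon_n=c/n^2$ is safe if and only if $\gamma:=\sqrt{2\lambda c}\le1$. If $\gamma<1$ and $\Psi$ has a minimizer $x^*\in S$, then*

$$\Psi(x^N)-\Psi^*\le CN^{\gamma-1},$$

*where $C$ depends only on $\lambda$, $c$ and $D_h(x^*,x^0)$. The exponent in this bound is optimal.*

*Proof.* As $t\to0$, $\chi^{-1}(t)=\sqrt{2t}+O(t)$. This gives the criterion. For $\varepsilon_n=c/n^2$, it also shows that $e^{-\Lambda_n}$ is of exact order $n^{-\gamma}$.

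Since $m_n\ge\Psi^*$, inequality (20) holds with $u=x^*$. Some $n\in[N/2,N]$ therefore has $m_n-\Psi^*=O(N^{\gamma-1})$. By (7), $\Psi(x^N)\le m_n+\sum_{k\ge n}\varepsilon_k=m_n+O(1/N)$. Optimality of the exponent follows from (19). □

Errors compound in (4) because each inexact point becomes the centre of the next Bregman distance. Dual averaging keeps the centre fixed.

> **Algorithm 1: Inexact averaged BPG.**
>
> (1) Input: $x^0\in S$. Put $\psi_0=D_h(\cdot,x^0)$.
>
> (2) For $n\ge1$, put $\psi_n(u)=\psi_{n-1}(u)+\lambda_n\big[f(u)+g(x^{n-1})+\langle\nabla g(x^{n-1}),u-x^{n-1}\rangle\big]$.
>
> (3) Find $x^n\in S$ with $\psi_n(x^n)\le\min\psi_n+\delta_n$.

The subproblem has the same form as $\lambda_nM_n$, except that $f$ now has weight $\lambda_1+\dots+\lambda_n$.

**Theorem 4.** *Let $h$ be self-concordant, $\lambda_nL\le1/4$ and $0\le\delta_n\le1/18$. Algorithm 1 is well defined, and for every $u\in S\cap\operatorname{dom}f$,*

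$$\sum_{n=1}^N\lambda_n\big(\Psi(x^n)-\Psi(u)\big)\le D_h(u,x^0)+\sum_{n=1}^N\Big(4\delta_n-\tfrac14D_h(x^n,x^{n-1})\Big).\tag{24}$$

*Proof.* We first show that, for $u,y,p\in S$,

$$\delta:=D_h(y,p)\le\tfrac1{18}\ \Longrightarrow\ D_h(u,y)\le2D_h(u,p)+6\delta.\tag{25}$$

Put $\kappa=\exp(\chi^{-1}(\delta))$. Since $\delta\ge\frac12(1-1/\kappa)^2$, we have $\kappa\le3/2$ and $(\kappa-1)^2\le9\delta/2\le1/4$. With $\rho=\rho_u(p)$, Lemma 3 gives

$$D_h(u,y)-2D_h(u,p)\le1-(2-\kappa)\rho+\log(\rho/\kappa).$$

The maximum of the right side over $\rho>0$ is $-\log(1-(\kappa-1)^2)\le\frac43(\kappa-1)^2\le6\delta$. This proves (25).

Put $\delta_0=0$. Suppose that $\psi_{n-1}$ has a minimizer $q\in S$, as it does for $n=1$. Then $\psi_{n-1}\ge\min\psi_{n-1}+D_h(\cdot,q)$, so $D_h(x^{n-1},q)\le\delta_{n-1}$. By (25) and Assumption 1(ii), we have on $S$

$$\psi_n\ge\min\psi_{n-1}+\lambda_n\Psi+\tfrac14D_h(\cdot,x^{n-1})-3\delta_{n-1}.$$

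As in Lemma 2, it follows that $\psi_n$ has a minimizer in $S$. Evaluate the last inequality at $x^n$ and sum over $n$. Since $\min\psi_N\le D_h(u,x^0)+\Psi(u)\sum_{n\le N}\lambda_n$, we obtain (24). □

*Remark 2.* With a constant step, $\delta_n\to0$ already gives $\liminf\Psi(x^n)=\Psi^*$, and summable errors give an estimate of type (6). The relative rule $\delta_n\le\min\{1/18,\,D_h(x^n,x^{n-1})/16\}$ gives the error-free estimate in every dimension.

## 5. Application to Nonnegative Linear Inverse Problems

Let $A$ be a nonnegative matrix with nonzero rows $a_i$, and let $b$ be the vector of measurements. The two usual models behave differently under (4).

*The Shannon model.* In [5, Section 5], $f=\alpha\|\cdot\|_1$, $g(x)$ is the Kullback–Leibler divergence $D(Ax,b)$, and $h(x)=\sum_jx_j\log x_j$. The failure in Theorem 1 occurs within this model.

Take one unknown, $A=1$, $b=e^\alpha$ and $\lambda=1/2$. The solution is $1$, and $p^n=\sqrt{x^{n-1}}$. For $0<y\le p^n$,

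$$M_n(y)-m_n=2D_h(y,p^n)\le2\sqrt{x^{n-1}}.$$

Given any positive tolerances, every decreasing sequence in $(0,1/2]$ with $x^{n-1}\le\varepsilon_n^2/4$ is therefore a run. It moves away from the solution at each step.

*The Poisson likelihood.* With backgrounds $r_i\ge0$, let

$$g(x)=\sum_i\big(\langle a_i,x\rangle-b_i\log(\langle a_i,x\rangle+r_i)\big),\qquad h(x)=-\sum_j\log x_j .$$

The function $Lh-g$ is convex for $L=\sum_ib_i$. This is shown in [1] for $r_i=0$, and a background only decreases the Hessian of $g$. Theorems 3 and 4 thus apply with any regularizer satisfying Assumption 1, such as total variation. The inner solver only has to certify its duality gap.

The criterion $\tau_\infty=\infty$ is already necessary for one pixel. Take $f=0$ and $g(x)=x-2\log(1+x)$, whose minimizer is $1$. Since $g'\ge-1$, we have $1/p^n\ge1/x^{n-1}-\lambda_n$. The choice $x^n=e^{-\ell_n}p^n$ satisfies (4) with equality, and gives

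$$e^{-\Lambda_n}/x^n\ge1/x^0-\tau_n .$$

If $\tau_\infty<\infty$ and $1/x^0\ge2+\tau_\infty$, then $x^n\le1/2$ for all $n$.

A relative test $\lambda\varepsilon_n\le\sigma D_h(x^n,x^{n-1})$ does not prevent this. Add $k$ independent pixels with zero counts, so that each contributes $x_j$ to $g$. Start them at $1/\lambda$ and update them exactly. They equal $1/(\lambda(n+1))$ at step $n$, and together contribute $k/(2n^2)+O(n^{-3})$ to $D_h(x^n,x^{n-1})$. When $\sigma k>1$, the test therefore admits tolerances with $\tau_\infty<\infty$. Thus every fixed $\sigma>0$ fails for (4) on an image with enough dark pixels, whereas Algorithm 1 has a relative rule that works in all dimensions.

## 6. Conclusion

With a constant step, the effect of function-value errors on BPG is governed by the domain of the kernel:

- (i) If $\operatorname{dom}h=\mathbb R^d$, all summable tolerances are safe.
- (ii) If $\operatorname{dom}h$ is open and is not $\mathbb R^d$, some positive tolerances are safe, but some summable ones are not.
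- (iii) If $\operatorname{dom}h$ is not open, no positive tolerances are safe.

For the standard logarithmic barriers, $\tau_N$ determines both convergence and the worst-case rate. Over the class of all kernels, any positive error destroys the $O(1/N)$ rate for every deterministic method.

These results concern objective values. We have not determined the exact safe schedules for other barrier kernels, or whether Theorem 2 extends to randomized methods.
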